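# A DICHOTOMY FOR THE DYNAMIC PROGRAMMING EQUATION WITH UNBOUNDED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider jump-diffusions in $\mathbb R^d$ with finite jump intensity, an arbitrary closed control set, and coefficients jointly Lipschitz in time, state and control. The weak dynamic programming principle of Bouchard and Touzi leads to an equation whose subsolution half involves the lower semicontinuous envelope of the Hamiltonian. We show that either this equation obeys the comparison principle on every bounded cylinder, or its subsolution half is satisfied by every lower semicontinuous supersolution. If the jump coefficient is bounded, at most $d$ linear quotients of the state space lead to the first case, and leave value functions of linear growth unchanged at interior times. For a uniformly continuous reward with finite value, we also characterize the value function on the whole space, with no further condition on controls or jumps. The unrelaxed inequality is then imposed along maximizing sequences, for test functions that are regular in space and one-sidedly Lipschitz in time.

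**Key words.** Singular control, viscosity solutions, comparison principle, state space reduction.

**AMS subject classifications.** Primary 49L25, 93E20; secondary 49L20, 35B51.

## 1. Introduction

Let
$$V(t,x):=\sup_{\nu}\mathbb E\big[f(X^\nu_{t,x}(T))\big]$$
be the value of a Mayer problem for a jump-diffusion whose controls take values in a closed set $U$. Formally, $V$ solves $-\partial_tV+H(\cdot,DV,D^2V,V)=0$. When $U$ is unbounded, the Hamiltonian $H$ may be infinite and discontinuous. Bouchard and Touzi [5] deduce from their weak dynamic programming principle that, if $V$ is locally bounded, its semicontinuous envelopes satisfy
$$-\partial_tV_*+H(\cdot,DV_*,D^2V_*,V_*)\ge0,\tag{1.1}$$
$$-\partial_tV^*+H_*(\cdot,DV^*,D^2V^*,V^*)\le0\tag{1.2}$$
in the viscosity sense, where $H_*$ is the lower semicontinuous envelope of $H$. No condition is placed on the shape of $U$.

We ask how much information is left in (1.2) after $H$ has been replaced by $H_*$. In the setting of [5] the answer is an alternative:

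> Either (1.1)–(1.2) obeys the comparison principle on every bounded cylinder, or every lower semicontinuous solution of (1.1) satisfies (1.2) automatically.

The second case occurs when the jump sizes are unbounded in the control, as in portfolio choice with jumps. It also occurs when the infinitely fast motions available to the controller form a *cycle*. Our main observation is that a cycle forces all supersolutions to be constant along a linear subspace. The coordinates along this subspace can then be treated as controls, and the new problem is again of the type studied in [5]. For bounded jumps, iterating this operation always produces an equation with comparison on bounded cylinders.

Unbounded controls are usually handled through Krylov's normalized Bellman equation [13, Chapter 6], or through a variational inequality that presupposes a continuous description of the domain of $H$, see Pham [16, Chapter 4]. Comparison is then proved under coercivity, as in Da Lio and Ley [7], or taken as a hypothesis, as in Bayraktar and Sîrbu [2]. The weak principle itself has been extended to constraints [4] and to games with unbounded controls [3].

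The closest result that we know is due to Atar, Budhiraja and Williams [1]. They give a necessary and sufficient condition for uniqueness in a state-constrained problem where the control adds a process of bounded variation to an otherwise uncontrolled diffusion. Their condition is a pointwise inequality on the Hamiltonian. Here drift, volatility and jumps may all be unbounded in the control, and comparison can hold on small domains while failing on large ones. Quotients by reversible drift directions appear in Harrison and Van Mieghem [10] and, in related forms, in Lasry and Lions [15] and Jurdjevic and Kupka [12]. Our reduction also removes cycles created by the noise, and it is the smallest one that restores comparison.

Section 2 fixes the setting and Section 3 proves the dichotomy. Section 4 identifies the dynamic programming principle to which (1.1)–(1.2) is equivalent and carries out the reduction. On the whole space, uniqueness for (1.1)–(1.2) fails as soon as a coefficient is unbounded in the control. Section 5 gives a stronger subsolution inequality which determines $V$ for uniformly continuous $f$. Section 6 contains examples.

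## 2. The stochastic control problem

We work in the setting of [5, Section 5]. Put $\mathbf S:=[0,T]\times\mathbb R^d$ and $\mathbf S^\circ:=(0,T)\times\mathbb R^d$, with points $z=(t,x)$. The canonical space carries a Brownian motion $W$ and an independent Poisson measure $N$ with intensity $\lambda(de)dt$, where $\lambda$ is a finite measure on a Euclidean space $E$.

The set $U\subset\mathbb R^k$ is closed and nonempty. The maps $\mu,\sigma$ are Lipschitz on $\mathbf S\times U$. The measurable map $\beta$ is Lipschitz with linear growth in $(t,x,u)$, uniformly in $e$. The dimension of $W$ may exceed $d$; one recovers square matrices by adding frozen state coordinates.

The set $\mathcal U$ of controls consists of the square integrable predictable $U$-valued processes, and $X=X^\nu_{t,x}$ solves
$$dX_s=\mu(s,X_s,\nu_s)ds+\sigma(s,X_s,\nu_s)dW_s+\int_E\beta(s,X_{s-},\nu_s,e)N(de,ds),\qquad X_t=x.$$
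We use the standard $L^2$ moment and stability estimates for this equation. The reward $f$ is lower semicontinuous (lsc) with linear growth, and $V$ is defined as above.

With $a:=\frac12\sigma\sigma'$, set
$$H^u(z,p,A,\phi):=-\langle\mu(z,u),p\rangle-\mathrm{Tr}[a(z,u)A]-\int_E\big(\phi(t,x+\beta(z,u,e))-\phi(z)\big)\lambda(de).$$
Let $H:=\inf_{u\in U}H^u$ and $\mathcal L^u\varphi:=-H^u(\cdot,D\varphi,D^2\varphi,\varphi)$. As in [5], the envelope $H_*$ is taken in all variables, and $\phi$ ranges over $C^0(\mathbf S)$ with the topology of locally uniform convergence.

Let $Q\subset\mathbf S^\circ$ be open. A locally bounded $w:\mathbf S\to\mathbb R$ is a *subsolution* in $Q$ if
$$(-\partial_t\varphi+H_*(\cdot,D\varphi,D^2\varphi,\varphi))(z)\le0$$
whenever $z\in Q$ and $\varphi\ge w^*$ is smooth with $\varphi(z)=w^*(z)$. *Supersolutions* are defined symmetrically, with $w_*$ and $H$. A *solution* is both. If $Q$ is not mentioned, it is $\mathbf S^\circ$.

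We use three facts from [5]. Here $\mathbb F^t$ is the completed filtration of the increments of $(W,N)$ after $t$.

- **P1** ([5, Remarks 5.2 and 5.3]). $V$ is lsc, and $V(t,x)$ is unchanged if only $\mathbb F^t$-progressive controls are used.
- **P2** ([5, proof of Proposition 5.4]). For such a control and an $\mathbb F^t$-stopping time $\theta$ with values in $[t,T]$, we have $\mathbb E[f(X_T)|\mathcal F_\theta]\le V(\theta,X_\theta)$ a.s.
- **P3** ([5, Corollary 5.6]). If $V$ is locally bounded, it is a solution.

Let $Q=(t_1,t_2)\times O$ with $O$ bounded and open. We say that *comparison holds on $Q$* if the following is true for every upper semicontinuous (usc) subsolution $w$ and every lsc supersolution $v$ in $Q$: if $w\le v$ on $((t_1,t_2]\times\mathbb R^d)\setminus Q$, then $w\le v$ on $Q$.

The jumps enter through the condition
$$\sup_{u\in U}\|\beta(0,0,u,\cdot)\|_{L^\infty(\lambda)}<\infty.\tag{J}$$
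Under (J), the jumps from a compact set land in a fixed ball, for every $u$ and $\lambda$-a.e. $e$. In the next lemma, $\bar J^{2,+}$ is the closed superjet of [6] in the variable $z\in\mathbb R^{1+d}$.

**LEMMA 2.1.** *Assume (J). Let $w$ be a usc subsolution near $z=(t,x)$, and let $B$ be a closed ball containing $x$ and the jumps from $z$. Let $\phi\in C^0(\mathbf S)$ satisfy $\phi(z)=w(z)$, and $\phi\ge w$ near $\{t\}\times B$. If $((q,p),\mathbf A)\in\bar J^{2,+}w(z)$ and $A$ is the spatial block of $\mathbf A$, then*
$$-q+H_*(z,p,A,\phi)\le0.$$
*The symmetric statement holds for lsc supersolutions, with $H$.*

*Proof.* Changing $\phi$ away from $\{t\}\times B$ affects neither $H$ nor $H_*$ at $z$. We may therefore assume that $\phi\ge w$ on $\mathbf S$.

Choose $z_j\to z$ with $w(z_j)\to w(z)$, and quadratic polynomials $\varphi_j$ touching $w$ locally from above at $z_j$, whose jets converge to the given one. Choose smooth $\phi_j$ with $\phi\le\phi_j\le\phi+1/j$. Let $\chi_j$ be a cutoff equal to one near $z_j$. If its support is small enough, then $\chi_j\varphi_j+(1-\chi_j)\phi_j$ is a test function at $z_j$, and these functions converge uniformly to $\phi$. We conclude because $H_*$ is lsc. For supersolutions, use that $H$ is usc. □

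## 3. Comparison for the dynamic programming equation

We measure the size of a control by
$$n(u):=|\mu(0,0,u)|+\mathrm{Tr}\,a(0,0,u).$$
A *fast direction* is a limit $(b,c)$ of $(\mu,a)(0,0,u_j)/n(u_j)$ along a sequence with $n(u_j)\to\infty$. The set $\mathcal R$ of fast directions is compact, possibly empty. Its elements satisfy $c\ge0$ and $|b|+\mathrm{Tr}\,c=1$. The Lipschitz assumption gives, locally uniformly in $z$,
$$|(\mu,a)(z,u)-(\mu,a)(0,0,u)|\le C\big(1+\sqrt{n(u)}\big).\tag{3.1}$$
Thus every base point produces the same fast directions. Write
$$L^{b,c}\psi:=\langle b,D\psi\rangle+\mathrm{Tr}[cD^2\psi].$$

A *cycle* is a compactly supported probability measure $m$ on $\mathbb R^d\times\mathcal R$ such that
$$\int L^{b,c}\psi(x)\,m(dx,db,dc)=0\quad\text{for all }\psi\in C^\infty(\mathbb R^d).\tag{3.2}$$
A set $K$ *carries* $m$ if $\operatorname{supp}m\subset K\times\mathcal R$. We denote by $G_1$ the linear span of the spaces $\mathbb Rb+\operatorname{range}c$, where $(x,b,c)$ runs over the supports of all cycles. In particular, $G_1\ne\{0\}$ if and only if a cycle exists.

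**THEOREM 3.1.**

(i) *If (J) holds and $\bar O$ carries no cycle, then comparison holds on every cylinder $(t_1,t_2)\times O$.*

(ii) *If (J) holds, then every lsc supersolution $v$ satisfies $v(t,x+g)=v(t,x)$ for all $(t,x)\in\mathbf S^\circ$ and $g\in G_1$.*

(iii) *If (J) fails or a cycle exists, then every lsc supersolution is a solution. Moreover, comparison fails on $(0,T)\times O$ for every nonempty $O$ in the first case, and for every $O$ carrying a cycle in the second.*

We record a local consequence, which is proved after the theorem.

**COROLLARY 3.2.** *If (J) fails or $0\in\operatorname{conv}\mathcal R$, then $H_*\equiv-\infty$. Otherwise there is $r>0$ such that comparison holds whenever $\operatorname{diam}O<r$.*

The proofs rest on two lemmas. The separation argument in the second, like the word cycle, is borrowed from Sullivan [17].

**LEMMA 3.3.** *If (J) fails, then $H_*\equiv-\infty$. If (J) holds, then $H_*(z,p,A,\phi)=-\infty$ whenever $\langle b,p\rangle+\mathrm{Tr}[cA]\ge0$ for some $(b,c)\in\mathcal R$.*

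*Proof.* Suppose that (J) fails, and fix $(z,p,A,\phi)$. For $j>|x|$ choose $u_j$ with $\lambda(|x+\beta(z,u_j,\cdot)|>j)>0$. Put $\phi_j(s,y):=\phi(s,y)+C_j(|y|-j)^+$, with $C_j$ so large that $H^{u_j}(z,p,A,\phi_j)\le-j$. Since $\phi_j\to\phi$ locally uniformly, the first claim follows.

Under (J), the integral term is bounded in $u$. By (3.1), $H(z,p,A,\phi)=-\infty$ if $\langle b,p\rangle+\mathrm{Tr}[cA]>0$. In the case of equality, apply this to $(p+\varepsilon b,A+\varepsilon c)$ and let $\varepsilon\downarrow0$. □

**LEMMA 3.4.** *A compact set $K$ carries no cycle if and only if some smooth $\psi$ satisfies $L^{b,c}\psi<0$ on $K$ for all $(b,c)\in\mathcal R$.*

*Proof.* Such a $\psi$ is incompatible with (3.2). If none exists, the linear space of functions $(x,b,c)\mapsto L^{b,c}\psi(x)$ misses the open cone of negative functions in $C(K\times\mathcal R)$. By the Hahn–Banach and Riesz theorems, a nonzero positive measure annihilates this space. After normalization it is a cycle. □

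*Proof of Theorem 3.1.* **1.** We begin the proof of (i) by constructing a strict supersolution. Lemma 3.4 provides a smooth $\psi_0$, which we may take nonnegative, and $\kappa>0$ with $L^{b,c}\psi_0\le-2\kappa$ on $\bar O\times\mathcal R$. By (3.1) and (J), $\mathcal L^u\psi_0\le C-\kappa n(u)$ on $\bar Q$, where $Q:=(t_1,t_2)\times O$. Hence, for large $C'$, the function
$$\psi(t,x):=\psi_0(x)+C'(T-t)+(t-t_1)^{-1}$$
satisfies
$$(\partial_t+\mathcal L^u)\psi\le-\kappa(1+n(u))\quad\text{on }Q,\text{ for all }u\in U.\tag{3.3}$$

**2.** Let $w,v$ be as in the definition of comparison, and suppose that $w>v$ somewhere in $Q$. Let $B$ be a closed ball containing $\bar O$ and the jumps from $\bar Q$. Let $K$ be the product of $[t_1,t_2]$ with a larger concentric closed ball. Put $\tilde v:=v+\delta\psi$, with value $+\infty$ at $t_1$. For small $\delta>0$, the maximum of $w-\tilde v$ on $K$ is positive and is attained only in $Q$.

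Let $(z_j,z_j')$ attain
$$M_j:=\max_{K\times K}\Big\{w(z)-\tilde v(z')-\tfrac j2|z-z'|^2\Big\}.$$
By [6, Lemma 3.1], $j|z_j-z_j'|^2\to0$, and both points lie in $Q$ for large $j$. Put $(q,p):=j(z_j-z_j')$. The theorem on sums [6, Theorem 3.2], applied in $\mathbb R^{1+d}$, gives elements of $\bar J^{2,+}w(z_j)$ and $\bar J^{2,-}\tilde v(z_j')$ with first-order part $(q,p)$. Their spatial blocks $A,A'$ satisfy
$$\langle A\xi,\xi\rangle-\langle A'\xi',\xi'\rangle\le3j|\xi-\xi'|^2.$$

For the integral terms we use the continuous functions
$$\phi(z):=M_j+\min_{z'\in K}\big\{\tilde v(z')+\tfrac j2|z-z'|^2\big\},\qquad\phi'(z'):=-M_j+\max_{z\in K}\big\{\phi(z)-\tfrac j2|z-z'|^2\big\}.$$
On $K$ we have $\phi\ge w$ and $\phi'\le\tilde v$, with equality at $z_j$ and $z_j'$ respectively. Moreover, for $z,z'\in K$,
$$\phi(z)-\phi'(z')\le M_j+\tfrac j2|z-z'|^2\le\phi(z_j)-\phi'(z_j')+\tfrac j2|z-z'|^2.$$
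The Lipschitz constants of the coefficients do not depend on $u$. Therefore
$$H^u(z_j',p,A',\phi')-H^u(z_j,p,A,\phi)\le Cj|z_j-z_j'|^2\quad\text{for all }u\in U.$$

Lemma 2.1 for $v$, together with (3.3), gives $-q+H^u(z_j',p,A',\phi')\ge\delta\kappa(1+n(u))$. Fixing $j$ large, we obtain
$$-q+H^u(z_j,p,A,\phi)\ge\tfrac12\delta\kappa(1+n(u))\quad\text{for all }u\in U.$$
Under (J), the family $H^u/(1+n(u))$, $u\in U$, is equicontinuous at every point. So the last inequality holds, with $\frac14$ in place of $\frac12$, on a neighbourhood of $(z_j,p,A,\phi)$ that does not depend on $u$. It follows that $-q+H_*(z_j,p,A,\phi)>0$. This contradicts Lemma 2.1 and proves (i).

**3.** We next prove a smooth version of (ii). Let $m$ be a cycle, let $F$ be the projection of its support on $\mathbb R^d$, and fix $(x_0,b_0,c_0)\in\operatorname{supp}m$. Let $R>0$ and $\rho>\operatorname{diam}F$. Suppose that $\psi$ is smooth and that $L^{b,c}\psi\le0$ on $B_{R+\rho}(0)$ for all $(b,c)\in\mathcal R$.

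For $y\in B_R(0)$, the translate $\psi_y:=\psi(\cdot+y-x_0)$ satisfies these inequalities on $F$. Applying (3.2) to $-e^{-\psi_y}$ gives
$$\int e^{-\psi_y}\big(L^{b,c}\psi_y-\langle cD\psi_y,D\psi_y\rangle\big)\,dm=0.$$
Both $L^{b,c}\psi_y$ and $-\langle cD\psi_y,D\psi_y\rangle$ are continuous and nonpositive on $\operatorname{supp}m$, so both vanish there. Evaluating at $(x_0,b_0,c_0)$, we find
$$c_0D\psi(y)=0\quad\text{and}\quad L^{b_0,c_0}\psi(y)=0\qquad\text{for all }y\in B_R(0).$$
Differentiating the first identity gives $\mathrm{Tr}[c_0D^2\psi]=0$. The second then reads $\langle b_0,D\psi\rangle=0$. Hence, in $B_R(0)$, the function $\psi$ is constant along $\mathbb Rb_0+\operatorname{range}c_0$.

**4.** Let $v$ be an lsc supersolution. Divide the inequality of Lemma 2.1 by $n(u_j)$, along a sequence defining a fast direction. This shows that $-L^{b,c}v\ge0$ in $\mathbf S^\circ$ in the viscosity sense, for every $(b,c)\in\mathcal R$.

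We regularize in the standard way, see [11]. On a given relatively compact open subset of $\mathbf S^\circ$, set
$$v_j(z):=\min_{|\zeta|\le\delta}\{v(z+\zeta)+j|\zeta|^2\},$$
with $\delta$ small. For large $j$ the minimizers are interior. Then $v_j$ is locally semiconcave and satisfies the same inequalities, since their coefficients are constant. By Alexandrov's theorem these hold almost everywhere. They also hold in distributions, because the singular part of the Hessian of $v_j$ is nonpositive.

Step 3 therefore applies, at each fixed time, to the mollifications of $v_j$. The invariance passes to the continuous function $v_j$, and then to the pointwise limit $v$. As the subset and $R$ are arbitrary, (ii) follows.

**5.** We prove (iii). If (J) fails, every locally bounded function is a subsolution by Lemma 3.3, and both claims are clear.

Assume (J), let $m$ be a cycle, and fix $(x_0,b,c)\in\operatorname{supp}m$. Let $v$ be an lsc supersolution. By (ii), $v^*$ is invariant under $G_1$ in $\mathbf S^\circ$. If $\varphi$ touches $v^*$ from above at $(t,x)$, then $x$ minimizes $\varphi(t,\cdot)$ on $x+G_1$. Hence $L^{b,c}\varphi(t,x)\ge0$, and $H_*=-\infty$ there by Lemma 3.3. Thus $v$ is a subsolution.

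Finally, let $F$ be as in Step 3. We claim that $w(t,x):=(T-t)\mathbf 1_F(x)$ is a subsolution. Since $0$ is a supersolution, this disproves comparison whenever $F\subset O$.

Let $\varphi$ touch $w$ from above at $(t,x)$. By Lemma 3.3, it suffices to find a fast direction with $L^{b,c}\varphi(t,x)\ge0$. If $x\notin F$, then $(t,x)$ is a local minimum of $\varphi$, and any direction will do. Let $x\in F$, and suppose that there is no such direction. The function
$$\psi:=\varphi(t,\cdot)-\varphi(t,x)+|\cdot-x|^4$$
has a strict minimum on $F$ at $x$, with value $0$. So, for small $\varepsilon>0$, we have $L^{b,c}\psi<0$ on $(F\cap\{\psi<\varepsilon\})\times\mathcal R$. Take a smooth concave $\chi$ with $\chi'>0$ on $(-\infty,\varepsilon)$ and $\chi'=0$ on $[\varepsilon,\infty)$. Then $L^{b,c}(\chi\circ\psi)$ is nonpositive on $F\times\mathcal R$ and negative near $x$. This contradicts (3.2). □

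*Proof of Corollary 3.2.* The first claim follows from Lemma 3.3. If $0\notin\operatorname{conv}\mathcal R$, separation gives $p$ and a symmetric $A$ with $\langle b,p\rangle+\mathrm{Tr}[cA]<0$ on $\mathcal R$. The polynomial $\langle p,x\rangle+\frac12\langle Ax,x\rangle$ then satisfies the condition of Lemma 3.4 on a small closed ball. No translate of this ball carries a cycle, and Theorem 3.1(i) applies. □

**REMARK 3.5.** If (J) fails or $\mathcal R\neq\emptyset$, Lemma 3.3 shows that both $0$ and $T-t$ are solutions. So Theorem 3.1(i) does not extend to $O=\mathbb R^d$.

## 4. Dynamic programming and reduction of the state space

### 4.1. From the equation to dynamic programming

**LEMMA 4.1.** *Let $v$ be an lsc supersolution with linear growth. Then*
$$v(t,x)\ge\mathbb E[v(s,X^\nu_{t,x}(s))]\quad\text{for }0<t\le s\le T\text{ and }\nu\in\mathcal U.$$
*If $v$ is continuous, then $v(\cdot,X^\nu_{t,x})$ is a supermartingale.*

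*Proof.* First let $\nu\equiv u$, and let $\phi\le v(s,\cdot)$ be Lipschitz. The function $w(r,y):=\mathbb E[\phi(X^u_{r,y}(s))]$ is continuous with linear growth. By P3 it solves the equation with horizon $s$ and control set $\{u\}$. For this control set, (J) holds and there is no cycle.

For large $C$, the function $v+\varepsilon e^{-Cr}(1+|y|^2)$ is a supersolution of the same equation, and it dominates $w$ outside a ball. By Theorem 3.1(i) it dominates $w$ on $(0,s]\times\mathbb R^d$. Let $\varepsilon\downarrow0$ and $\phi\uparrow v(s,\cdot)$.

The Markov property now gives the supermartingale inequality for finitely valued step controls. These are dense in $\mathcal U$: approximate by $\mathbb R^k$-valued step processes and project on $U$. We conclude by $L^2$ stability and Fatou's lemma, or by $L^1$ convergence when $v$ is continuous. □

The next result identifies what (1.1)–(1.2) retains from the control problem. For optimality principles with bounded controls, see Święch [18].

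**THEOREM 4.2.** *Assume (J), and let $w$ be continuous with linear growth. Then $w$ is a solution if and only if*
$$w(t,x)=\sup_{\nu\in\mathcal U}\mathbb E\big[w(\theta^\nu,X^\nu_{t,x}(\theta^\nu))\big]\tag{4.1}$$
*for every compact $K\subset\mathbf S^\circ$, every $(t,x)\in K$, and every family of stopping times $\theta^\nu\ge t$ such that $(s,X^\nu_{t,x}(s))\in K$ for $t\le s<\theta^\nu$.*

*Proof.* The proof of [5, Corollary 5.6] uses only exit times from balls, so it shows that (4.1) implies the equation. Conversely, let $w$ be a solution. Lemma 4.1 gives the inequality $\ge$ in (4.1). For the opposite inequality, note that by (J) the stopped processes are bounded uniformly in $\nu$.

**1.** Suppose that there is no cycle. Take a nonnegative $\eta\in C_c(\mathbf S^\circ)$ equal to one on $K$. Let $(u_i,h_i)$ be dense in $U\times[0,T]$, and set
$$P_i\phi(r,y):=\mathbb E[\phi(r_i,X^{u_i}_{r,y}(r_i))],\qquad r_i:=(r+h_i)\wedge T.$$
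Define $v_0:=w-\eta$ and $v_j:=\max(v_{j-1},P_1v_{j-1},\dots,P_jv_{j-1})$. These functions are continuous, and $v_j\le w$ by Lemma 4.1.

Their increasing limit $v$ is lsc and satisfies $v\ge P_iv$ for all $i$. By Fatou's lemma, the same inequality holds for every pair $(u,h)$. Dynkin's formula, applied to test functions modified outside a large ball, then shows that $v$ is a supersolution. Since $v=w$ outside $\operatorname{supp}\eta$, Theorem 3.1(i) gives $v=w$.

Now $v_j$ is the value of a $j$-step decision problem with finitely many actions. Hence $v_j(t,x)=\mathbb E[(w-\eta)(\tau_j,X^j_{\tau_j})]$ for some step control $\nu_j$ and stopping time $\tau_j$, where $X^j:=X^{\nu_j}_{t,x}$. As $w(\cdot,X^j)$ is a supermartingale, we get
$$\mathbb E[w(\tau_j,X^j_{\tau_j})]\to w(t,x),\qquad\mathbb P[\tau_j<\theta^{\nu_j}]\le\mathbb E[\eta(\tau_j,X^j_{\tau_j})]\to0.$$
By optional sampling, the first limit also holds at $\tau_j\wedge\theta^{\nu_j}$. By the second limit and boundedness, it holds at $\theta^{\nu_j}$.

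**2.** Suppose that $(x_0,b,c)$ is in the support of a cycle, and let $(u_j)$ be a sequence defining $(b,c)$. Let $\pi$ be the orthogonal projection on $G_1^\perp$. Put $\psi_1(y):=\langle b,y\rangle$ if $b\ne0$, and $\psi_1(y):=|y|^2$ otherwise. Put $\psi_2(y):=|\pi(y-x)|^2$.

Then $L^{b,c}\psi_1$ is a positive constant and $L^{b,c}\psi_2=0$. By (3.1), uniformly on $K$ and for large $j$,
$$\mathcal L^{u_j}\psi_1\ge\kappa n(u_j)\text{ with }\kappa>0,\qquad\mathcal L^{u_j}\psi_2=o(n(u_j)).$$
For the constant control $u_j$ and $\theta:=\theta^{u_j}$, Dynkin's formula gives first $\mathbb E[\theta-t]\le C/n(u_j)$ and then $\mathbb E|\pi(X_\theta-x)|^2\to0$. Since $w$ is continuous and invariant under $G_1$, we obtain $\mathbb E[w(\theta,X_\theta)]\to w(t,x)$. □

### 4.2. The reduced problem

Let $G\subset\mathbb R^d$ be a subspace, and let $\pi$ be the orthogonal projection on $G^\perp$. The *$G$-reduced problem* has state $y\in G^\perp$ and control $(u,g)\in U\times G$. Its coefficients and reward are
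$$\pi\mu(t,y+g,u),\quad\pi\sigma(t,y+g,u),\quad\pi\beta(t,y+g,u,e),\qquad f^G(y):=\sup_{g\in G}f(y+g).$$
These coefficients again satisfy the assumptions of Section 2. We denote the value function by $V^G$.

**THEOREM 4.3.** *Assume that $\beta$ is bounded.*

(i) *Among the subspaces whose reduced equation satisfies comparison on every bounded cylinder, there is a smallest one, $G$. It depends only on $(\mu,\sigma,U)$, and is obtained by at most $d$ successive reductions by spaces of the type $G_1$.*

(ii) *If $V$ has linear growth, then so do $f^G$ and $V^G$, and*
$$V(t,x)=V^G(t,\pi x)\quad\text{on }\mathbf S^\circ.$$
*In particular, $V^G$ solves the reduced equation.*

*Proof.* **1.** All reduced problems satisfy (J). By Theorem 3.1, comparison on all bounded cylinders is therefore equivalent to the absence of cycles.

Reduce by $G_1$, then by the corresponding subspace $G_2\subset G_1^\perp$ of the reduced problem, and so on. Successive reductions amount to one reduction by the orthogonal sum. The dimension drops as long as a cycle exists. So after at most $d$ steps we reach a problem without cycles. Let $G$ be the sum of the subspaces used.

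**2.** Let $G'$ be any subspace whose reduced problem has no cycle, with projection $\pi'$ on its orthogonal complement. Let $m$ be a cycle of the original problem, and put $\omega(b,c):=|\pi'b|+\mathrm{Tr}[\pi'c\pi']$. Where $\omega>0$, the pair $(\pi'b,\pi'c\pi')/\omega$ is a fast direction of the $G'$-reduced problem, obtained from controls $(u_j,0)$.

Suppose that $\int\omega\,dm>0$. Applying (3.2) to functions $\psi\circ\pi'$ shows that the normalized image of $\omega m$ under
$$(x,b,c)\mapsto(\pi'x,\ \pi'b/\omega,\ \pi'c\pi'/\omega)$$
is a cycle, which is impossible. Hence $\omega=0$ on $\operatorname{supp}m$ for every cycle $m$, that is, $G_1\subset G'$. The same argument applies to the $G_1$-reduced problem and $G'\cap G_1^\perp$. By induction $G\subset G'$, which proves (i).

**3.** It suffices to prove (ii) for a single reduction, so let $G=G_1$. Given $\nu\in\mathcal U$ and $X=X^\nu_{t,x}$, the process $\pi X$ solves the reduced state equation with the admissible control $(\nu_s,X_{s-}-\pi X_{s-})$. Hence $V(t,x)\le V^G(t,\pi x)$.

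Conversely, put $v(t,y):=\sup_{g\in G}V(t,y+g)$. This function is lsc, and $v(T,\cdot)=f^G$. By P1, P3 and Theorem 3.1(ii), $v(t,\pi x)=V(t,x)$ on $\mathbf S^\circ$. Lower semicontinuity extends the linear growth bound to $t=0$ and $t=T$.

Let $\varphi$ touch $v$ from below at an interior point $(t,y)$. Then $\varphi(\cdot,\pi\,\cdot)$ touches $V$ from below in $\mathbf S^\circ$ at every point $(t,y+g)$. The inequality of Lemma 2.1 at this point, for the control $u$, is the reduced inequality for the control $(u,g)$. So $v$ is a supersolution of the reduced equation, and Lemma 4.1 gives $v\ge V^G$ for $t>0$.

This proves the identity. The function $V^G$ is lsc, so its upper linear bound extends to $t=0$, while a constant control gives the lower bound. Finally, P3 applies to the reduced problem. □

## 5. Uniqueness in the whole space

We return to arbitrary $\beta$. Theorem 4.2 and Remark 3.5 show that information is lost when all controls are stopped on leaving the same compact set. To avoid this, we keep $H$ itself and replace maximum points by maximizing sequences, as Feng and Kurtz [8, Chapter 6] do for resolvent equations.

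For $0<t_0<T$, let $\Phi(t_0)$ be the class of functions $\varphi$ on $\mathbf S_{t_0}:=[t_0,T]\times\mathbb R^d$ with the following properties:

- $\varphi(t,\cdot)$ is $C^3$, and its derivatives of orders one to three are bounded on $\mathbf S_{t_0}$;
- $\varphi(\cdot,x)$ is right-continuous, and $\varphi(s,x)-\varphi(t,x)\le C(1+|x|^2)(s-t)$ for $t\le s$.

Such a function has linear growth. By the Arzelà–Ascoli theorem, $t\mapsto\varphi(t,\cdot)$ is right-continuous in $C^2_{\rm loc}$. We write $\partial_t\varphi\in[-\infty,\infty)$ for the upper right derivative, and introduce the Borel set
$$\Gamma_\varphi:=\Big\{(t,x)\in\mathbf S_{t_0}:\ t<T,\ \ \inf_{u\in U}(-\partial_t\varphi-\mathcal L^u\varphi)(t,x)\le0\Big\}.$$
For smooth $\varphi$, this is the set where $-\partial_t\varphi+H(\cdot,D\varphi,D^2\varphi,\varphi)\le0$. We call $w:\mathbf S\to\mathbb R$ a *sequential subsolution* if, for all $t_0$ and all $\varphi\in\Phi(t_0)$,
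$$\sup_{\mathbf S_{t_0}}(w-\varphi)=\sup_{\Gamma_\varphi\cup\{t=T\}}(w-\varphi).\tag{5.1}$$

**THEOREM 5.1.** *Let $f$ be uniformly continuous, and assume that $V(0,0)<\infty$.*

(i) *$V$ has linear growth. It is an lsc supersolution and a sequential subsolution.*

(ii) *Let $w$ be a sequential subsolution and $v$ an lsc supersolution with linear growth, such that $w(T,\cdot)\le f\le v(T,\cdot)$. Then $w\le V\le v$ on $(0,T]\times\mathbb R^d$.*

(iii) *Suppose that $\mu,\sigma,\beta$ are bounded for one fixed control value $u_0$, and that $w$ is lsc. Then (ii) remains true if (5.1) is required only for the $C^\infty$ members of $\Phi(t_0)$.*

In particular, the properties in (i) and the terminal value $f$ determine $V$ on $(0,T]\times\mathbb R^d$. The limit $V(T-,\cdot)$, which may exceed $f$, need not be known in advance.

*Proof.* **1.** Assume first that $f$ is Lipschitz, and fix $u_0\in U$. The stability estimate with respect to the initial state does not depend on the control. Applying it to two initial states, and then to controls equal to $u_0$ on $[t,s]$, we get for $t\le s$
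$$V(t,x)\le V(t,x')+C|x-x'|,\qquad V(s,x)\le V(t,x)+C(1+|x|)\sqrt{s-t}.\tag{5.2}$$
Together with the lower bound given by the control $u_0$, this proves linear growth.

A uniformly continuous $f$ is a uniform limit of Lipschitz majorants, and the corresponding value functions converge uniformly. So $V$ has linear growth in general, and it suffices to prove $w\le V$ for Lipschitz $f$. The supersolution property follows from P1 and P3, and $V\le v$ follows from Lemma 4.1.

**2.** Let $\varphi\in\Phi(t_0)$, $t\ge t_0$ and $X=X^\nu_{t,x}$. Let $\theta$ be a stopping time with values in $[t,T]$. We claim that
$$\mathbb E[\varphi(\theta,X_\theta)]\le\varphi(t,x)+\mathbb E\int_t^\theta(\partial_t\varphi+\mathcal L^{\nu_s}\varphi)(s,X_s)\,ds.\tag{5.3}$$
Extend $\varphi$ constantly in time after $T$, and put $\varphi_h(s,y):=h^{-1}\int_s^{s+h}\varphi(r,y)dr$. Dynkin's formula holds for $\varphi_h$, with time derivative $(\varphi(s+h,y)-\varphi(s,y))/h$. Indeed, it holds after a further one-sided mollification in time, and all terms converge by right-continuity and domination.

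The integrands are bounded above by $C(1+|X_s|^2+|\nu_s|^2)$, uniformly in $h$. As $h\downarrow0$, $\varphi_h$ and its first two spatial derivatives converge pointwise. The reverse Fatou lemma gives (5.3).

**3.** We prove (5.1) for $V$. Let $M$ be its right-hand side, which we may assume finite. Fix $(t,x)\in\mathbf S_{t_0}$ and an $\mathbb F^t$-progressive $\nu\in\mathcal U$. The measure
$$\gamma(A):=\mathbb E\int_t^T\mathbf 1_A(s,X_s)(1+|X_s|^2+|\nu_s|^2)\,ds$$
is finite. So there is a compact $K\subset\Gamma_\varphi$, depending on $\nu$, with $\gamma(\Gamma_\varphi\setminus K)\le\varepsilon$. Put
$$\theta:=\inf\{s\ge t:(s,X_s)\in K\}\wedge T.$$
By right-continuity, $(\theta,X_\theta)\in K$ or $\theta=T$. Hence $V(\theta,X_\theta)\le\varphi(\theta,X_\theta)+M$. The integrand in (5.3) is negative outside $\Gamma_\varphi$. Therefore P2 and (5.3) give
$$\mathbb E[f(X_T)]\le\mathbb E[\varphi(\theta,X_\theta)]+M\le\varphi(t,x)+M+C\varepsilon.$$
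Let $\varepsilon\downarrow0$ and use P1 to obtain $(V-\varphi)(t,x)\le M$. This completes the proof of (i).

**4.** Let $f$ be Lipschitz. We construct supersolutions by Krylov's method of shaking the coefficients [14]; compare the duality of Fleming and Vermes [9]. Extend the coefficients constantly in time after $T$, and let $Z:=[0,\varepsilon]\times\bar B_\varepsilon(0)$. Let $V^\varepsilon$ be the value of the problem with controls $(u,\zeta)\in U\times Z$, in which the coefficients are evaluated at $z+\zeta$.

Gronwall's inequality gives $V\le V^\varepsilon\le V+C\varepsilon$, with a constant unaffected by the size of the controls. Moreover, $V^\varepsilon$ is Lipschitz in $x$ and is an lsc supersolution of its own equation. Apply Lemma 4.1 with the constant control $(u,\zeta)$, and translate by $\zeta$. For $\varepsilon<t\le s\le T$ this gives
$$V^\varepsilon((t,x)-\zeta)\ge\mathbb E\big[V^\varepsilon((s,X^u_{t,x}(s))-\zeta)\big].$$
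Thus, for any probability measure $\rho$ on $Z$, the function $\varphi:=\int V^\varepsilon(\cdot-\zeta)\rho(d\zeta)$ satisfies
$$\varphi(t,x)\ge\mathbb E[\varphi(s,X^u_{t,x}(s))]\quad\text{for all }u\in U.\tag{5.4}$$

**5.** To prove (ii), let $\rho$ be the product of the Dirac mass at time $0$ and a smooth spatial density. Then $\varphi$ is lsc, has bounded spatial derivatives of orders one to three, and satisfies $|\varphi-V|\le C\varepsilon$. Dynkin's formula for the fixed function $\varphi(s,\cdot)$ turns (5.4) into
$$\varphi(s,x)-\varphi(t,x)\le-\mathbb E\int_t^s\mathcal L^u[\varphi(s,\cdot)](r,X^u_{t,x}(r))\,dr.$$
For $u=u_0$, the right-hand side is at most $C(1+|x|^2)(s-t)$. Together with lower semicontinuity, this gives right-continuity in time. So $\varphi\in\Phi(t_0)$ for $t_0>\varepsilon$.

Dividing by $s-t$ and letting $s\downarrow t$, we find $\partial_t\varphi+\mathcal L^u\varphi\le0$ for every $u$. Consequently $\tilde\varphi:=\varphi+C\varepsilon+\varepsilon(T-t)$ satisfies $\Gamma_{\tilde\varphi}=\emptyset$ and $\tilde\varphi(T,\cdot)\ge f$. By (5.1), $w\le\tilde\varphi\le V+C'\varepsilon$ on $\mathbf S_{t_0}$. Letting $\varepsilon\downarrow0$ proves (ii).

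**6.** Under the hypothesis of (iii), the factor $1+|x|$ can be omitted from (5.2). Let $\rho$ have a smooth density supported in the interior of $Z$. Then $\varphi$ is $C^\infty$. As in Step 5, it belongs to $\Phi(t_0)$ for $t_0>\varepsilon$ and satisfies $\partial_t\varphi+\mathcal L^u\varphi\le0$. By (5.2),
$$\varphi(T,x)\ge f(x)-C\sqrt\varepsilon,\qquad\varphi(t+\varepsilon,x)\le V(t,x)+C\sqrt\varepsilon.$$
Testing with $\varphi+C\sqrt\varepsilon+\varepsilon(T-t)$ gives $w(t+\varepsilon,x)\le V(t,x)+C'\sqrt\varepsilon$ for $0<t<T-\varepsilon$. We conclude by the lower semicontinuity of $w$. □

**REMARK 5.2.** For functions of linear growth, (5.1) implies (1.2). This is clear if (J) fails. Otherwise, modify a test function outside a large ball so that it belongs to $\Phi(t_0)$. Add $\varepsilon|\cdot-z|^4/(1+|\cdot-z|^4)$, where $z$ is the contact point. All maximizing sequences then converge to $z$, and it remains to use the lower semicontinuity of $H_*$.

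**REMARK 5.3.** A Lipschitz running reward is covered by adding a state variable $y$, as in [5, Remark 3.10], since $f(x)+y$ is still uniformly continuous. We do not know whether the boundedness hypothesis in Theorem 5.1(iii) can be removed.

## 6. Examples

### 6.1. Reversible drifts

Let $U=\mathbb R$, $dX^1=\nu\,ds$ and $dX^2=\varsigma(X^1)dW$, with $\varsigma$ bounded and Lipschitz. Then $\mathcal R=\{(\pm e_1,0)\}$, so $H_*\equiv-\infty$. One reduction gives the Barenblatt equation
$$-\partial_tV^G-\tfrac12\sup_{r\in\mathbb R}\big\{\varsigma(r)^2\,\partial_{yy}V^G\big\}=0.$$

For the chain $dX^1=\nu\,ds$, $dX^i=X^{i-1}ds$, $2\le i\le d$, each step removes exactly one coordinate. The bound $d$ in Theorem 4.3 is therefore attained.

### 6.2. A critical radius

Let $d=2$, let $W$ be scalar, and consider
$$dX=\nu'\,ds+\nu\,dW,\qquad U=\{(u,u')\in\mathbb R^2\times\mathbb R^2:|u'|\le|u|^2/2\}.$$
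Here $H=0$ if $|p|+\lambda_{\max}(A)\le0$, and $H=-\infty$ otherwise. The domain of $H$ thus has a continuous description and nonempty interior.

Every fast direction satisfies $|b|\le\mathrm{Tr}\,c$, whence $L^{b,c}(-|x|^2)\le-2(1-|x|)\mathrm{Tr}\,c$. On the unit circle, the fast direction $(b,c)=(-x/2,\ x^\perp\otimes x^\perp/2)$ makes $L^{b,c}$ equal to half the second angular derivative. The uniform measure on the circle therefore defines a cycle.

By Theorem 3.1, comparison holds over discs of radius less than one and fails over discs of radius greater than one. Moreover $G_1=\mathbb R^2$, so $V=\sup f$ on $\mathbf S^\circ$ for bounded $f$.

### 6.3. Portfolio choice with jumps

Let $U=\mathbb R$ and
$$dX=\nu\Big(\mu_0\,ds+\sigma_0\,dW+\int_E\gamma_0(e)N(de,ds)\Big),$$
where $\gamma_0$ is bounded and not $\lambda$-a.e. zero. Condition (J) fails, so (1.2) holds for every locally bounded function. Theorem 5.1 characterizes $V$, with smooth test functions, for every uniformly continuous reward that is bounded above. No concavity is needed.

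### 6.4. A discontinuous value with smooth data

Let $T=2$, $dX=\nu\,ds$ and $U=\{u\in\mathbb R^2:u_1\ge u_2^2\}$. The set reachable from $x$ in time $h$ is $x+\{y:y_1\ge y_2^2/h\}$. Let $f$ be the sum of translates of one smooth nonnegative bump, of radius $1/2$ and height one, centered at the points $(j^2-j^{3/2},j)$, $j\ge2$.

If $h>1$, all sufficiently distant centers can be reached from the origin. If $h\le1$, no bump can be reached, because $j^2-j^{3/2}+\frac12<(j-\frac12)^2$. Hence $V(t,0)=\mathbf 1_{\{t<1\}}$.

There is no cycle here, since $\mathcal R=\{(e_1,0)\}$. The jump of $V$ is produced by rewards arbitrarily far away, and Theorem 5.1 determines it.
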